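\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE \bf Exact Finite-Time Evacuation of a Mean-Field Crowd\\ to Sustainable Densities using Slow Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the evacuation model of Zheng et al., in which robots carry signs with a Gaussian range of influence and the crowd density obeys a nonlocal Fokker--Planck equation in a bounded convex room.
Their main theorem asserts exponential convergence under unbounded inputs.
We show that it fails for general targets, and replace it by exact convergence in finite time under any positive speed limit.
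We assume positive time-independent diffusion, a Lipschitz interaction potential, no avoidance disturbance, exact density measurements, and point robots that may share a position.
Targets lie in $H^1$ between two positive constants.
Bounded inputs can produce convergence only if the target is sustainable, meaning stationary for some configuration of parked robots.
Conversely, a large enough team reaches any sustainable target exactly, in a time independent of the initial state.
If $m$ robots sustain the target, then $m+2$ suffice locally, and also globally when the interaction is weak.
The local design removes errors of size $\exp(-C\log^2(1/T)/T)$ in a short time $T$, and an example shows that this order cannot be improved in general.
\end{abstract}

\section{Introduction}

An evacuation has a deadline, and robots that move among people have a speed limit.
A theory of robot-guided evacuation should therefore say which crowd distributions slow robots can produce, and whether they can do so in finite time.
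This paper answers both questions for a mean-field model.

The model is due to Zheng, Yuan, Nayyar, Wagner, Zhu, and Lin \cite{source}.
Each robot displays a direction, which people follow with a strength that decays with distance.
Their backstepping design makes the resulting velocity field track an ideal density feedback.
Their main result \cite[Theorem 4]{source} states that the density error and the velocity error decay exponentially.
No input bounds are imposed, and the number of robots needed under such bounds is left open.
The sequel \cite{sequel} states ultimate boundedness and exponential convergence for a hydrodynamic model, assuming that the robots cover the workspace.
Convergence has also been proved when the leaders form a continuum \cite{maffettone}.

More is known when the designer can shape the velocity field.
Finitely many designed potentials give local exponential stabilization of Fokker--Planck equations \cite{breiten} and, at any prescribed rate, of McKean--Vlasov equations on the torus \cite{kalise}.
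Exact controllability is known with drifts that are free functions of space and time \cite{duprez,barbu}, and with a scalar input for some one-dimensional equations \cite{alabau}.
For nonlocal transport with finitely many inputs, \cite{goncharova} gives local controllability of finitely many observables.

Mobile actuators have been studied for additive controls.
Moving point sources give null controllability in one dimension \cite{khapalov} and approximate controllability in higher dimensions \cite{castro}.
The closest idea to ours is that of Azmi, Kunisch, and Rodrigues \cite{azmi}, who obtain exponential stabilization by letting one actuator visit the sites of many static ones.
These results do not give exact arrival here, where the equation is planar and nonlinear, and each robot has a prescribed shape, a prescribed strength, and a bounded speed.

{\bf Contribution statement:}
We work with the Gaussian kernel of \cite{source}, positive time-independent diffusion, and the other conditions of Assumption \ref{as:main}.
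We first show that bounded inputs can produce convergence only to targets that parked robots keep stationary, and that \cite[Theorem 4]{source} is false in its stated generality (Theorem \ref{thm:necessary}).
For each of these sustainable targets, we then design a sampled density feedback with which two additional robots remove small errors \emph{exactly}, in arbitrarily short time and at arbitrarily low speed (Theorem \ref{thm:local}).
Exact arrival extends to all initial states, in a uniform time, with the same team if the interaction is weak and with a larger team otherwise (Theorem \ref{thm:global}).
In a circular room, with robots starting at the center, the local error threshold is optimal up to the constant in its exponent (Theorem \ref{thm:lower}).

Our iteration over shrinking time intervals follows Lebeau and Robbiano \cite{lebeau}; see \cite{marbach} for an account, \cite{coron} for finite-time feedback, and \cite{alabau} for the treatment of quadratic remainders.
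The main new estimate is Lemma \ref{lem:observe}, an observability inequality for a slow scan of a very small grid.

\section{Preliminaries}

\subsection{Notations}
The workspace $\Omega\subset\mathbb{R}^2$ is bounded, open, and convex, and we place the origin at any one of its points.
We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\Omega)$.
The functions of mean zero form the subspace $L^2_0$.
Spatial integrals, including convolutions, are over $\Omega$.
Positive constants $C,c$ depend only on the fixed data and may change between lines.
Put
\[
e(\theta)=(\cos\theta,\sin\theta)^T,\qquad E(T)=T^{-1}\log^2(1/T).
\]

\subsection{Parabolic estimates}
Let $\sigma\in C^1(\bar\Omega)$ with $\sigma\ge\sigma_0>0$.
A function $y\in L^2(0,T;H^1)$ with $\partial_ty\in L^2(0,T;(H^1)')$ is \emph{driven by} a square integrable field $f$ if
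\begin{equation}\label{eq:weak}
\langle\partial_ty,\varphi\rangle=\int(f-\sigma\nabla y)\cdot\nabla\varphi\,dx,\quad\forall\varphi\in H^1.
\end{equation}
This is the weak form of $\partial_ty=\nabla\cdot(\sigma\nabla y-f)$ with zero boundary flux.
Taking $\varphi=y$ gives
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\|y\|^2+\sigma_0\|\nabla y\|^2\le\sigma_0^{-1}\|f\|^2.
\end{equation}
We use three classical facts.
\begin{itemize}
\item[(F1)] Nash's inequality: $\|g\|^2\le C\|g\|_{H^1}\|g\|_{L^1}$.
\item[(F2)] For $\phi\in L^2_0$, the Neumann problem $-\Delta\psi=\phi$ has a solution with $\|\nabla\psi\|_{H^1}\le C\|\phi\|$, since $\Omega$ is convex \cite[Section 3.2]{grisvard}.
\item[(F3)] Let $s$ be a function lying between two positive constants. If $g\in H^1\cap L^2_0$ and $\int(f-s\nabla g)\cdot\nabla\varphi\,dx=0$ for all $\varphi\in H^1$, then $\|g\|_\infty\le C\|f\|_\infty$ \cite{nittka}.
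\end{itemize}

Let $A$ be the positive definite self-adjoint operator on $L^2_0$ with $\|A^{1/2}\phi\|^2=\int\sigma|\nabla\phi|^2dx$ on $H^1\cap L^2_0$.
The next lemma is the logarithmic convexity argument of Bardos and Tartar \cite{bardos}.

\begin{lemma}\label{lem:frequency}
Let $T\le1$ and $\phi\in L^2(0,T;D(A))\cap H^1(0,T;L^2_0)$, with $\phi(0)\ne0$ and $\|\dot\phi+A\phi\|\le\beta\|A^{1/2}\phi\|$.
Then $\phi$ never vanishes, and $\Lambda=\|A^{1/2}\phi\|^2/\|\phi\|^2$ satisfies
\[
ce^{-C\Lambda(0)T}\le\|\phi(T)\|/\|\phi(0)\|\le Ce^{-c\Lambda(T)T},
\]
where $C,c$ depend only on $\beta$.
\end{lemma}

\begin{proof}
Put $f=\dot\phi+A\phi$ and $\xi=A\phi-\Lambda\phi$, so that $\langle\xi,\phi\rangle=0$.
As long as $\phi\neq0$,
\begin{gather*}
\dot\Lambda=2(\langle\xi,f\rangle-\|\xi\|^2)/\|\phi\|^2\le\beta^2\Lambda/2,\\
\big|\tfrac{d}{dt}\log\|\phi\|^2+2\Lambda\big|\le2\beta\sqrt\Lambda\le\Lambda+\beta^2.
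\end{gather*}
Thus $\Lambda$ stays bounded and $\phi$ cannot reach zero.
The first line gives $e^{-\beta^2/2}\Lambda(T)\le\Lambda(t)\le e^{\beta^2/2}\Lambda(0)$.
Integrating the second line completes the proof.
\end{proof}

\subsection{Approximation by Gaussians}
Fix $c_K,\eta>0$, and define
\[
\bar K(\xi)=c_Ke^{-|\xi|^2/\eta},\qquad K(\xi,\theta)=\bar K(\xi)e(\theta).
\]
The two lemmas below rest on the identity
\begin{equation}\label{eq:gauss}
e^{|P|^2/\eta}\bar K(x-P)=\bar K(x)e^{2x\cdot P/\eta}.
\end{equation}

\begin{lemma}\label{lem:grid}
There are $C,h_0>0$ with the following property.
For every integer $k\ge1$, $0<h\le\min(h_0,1/k)$, and $g\in H^1$, there are real numbers $c_p$, $p\in\{0,\dots,k\}^2$, such that
\begin{gather*}
\Big\|g-\sum_pc_p\bar K(\cdot-hp)\Big\|\le Ck^{-1}\|g\|_{H^1},\\
\sum_p|c_p|\le h^{-3k}\|g\|_{H^1}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\|g\|_{H^1}=1$ and $\bar\Omega\subset(-r,r)^2$.
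Extend $g/\bar K$ to a function with compact support in this square and $H^1$ norm at most $C$.
For $l=1,2$, set
\[
y_l=e^{2hx_l/\eta},\quad s_l=\frac{\eta(y_l-1)}{4hr},\quad \zeta_l=\arccos s_l.
\]
As $h\to0$, $s_l\to x_l/(2r)$ in $C^1[-r,r]$.
For small $h$, the map $x\mapsto\zeta$ is therefore bi-Lipschitz from the square into $(0,\pi)^2$, uniformly in $h$.
In the variable $\zeta$, the extension by zero is a function $F$ with $\|F\|_{H^1((0,\pi)^2)}\le C$.
Its cosine series has coefficients bounded by $C$.
Keeping the indices $p\in\{0,\dots,k\}^2$ leaves an $L^2$ error of at most $C/k$.

Now $\cos(j\zeta_l)=T_j(s_l)$, where $T_j$ is the Chebyshev polynomial.
This is a polynomial of degree $j$ in $y_l$.
By $T_{j+1}(s)=2sT_j(s)-T_{j-1}(s)$, its coefficients have absolute sum at most $(C/h)^j$.
The truncated series is thus a combination of the monomials $y_1^{p_1}y_2^{p_2}$, with coefficients of absolute sum at most $C(k+1)^2(C/h)^{2k}$.
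Multiply it by $\bar K$ and use \eqref{eq:gauss} with $P=hp$, noting that $|hp|^2\le2$.
For small $h_0$, the resulting coefficient sum is at most $h^{-3k}$.
\end{proof}

A \emph{Gaussian sum} is a finite real linear combination of fields $K(\cdot-P,\vartheta)$ with $P\in\Omega$.

\begin{lemma}\label{lem:rank}
Gaussian sums are dense in $C(\bar\Omega)^2$.
For $w\in L^\infty(\mathbb{R}^2)^2$ and $\epsilon>0$, there is an operator
\begin{equation}\label{eq:rank}
\mathcal Wz=\sum_{s=1}^L\langle z,\psi_s\rangle K(\cdot-P_s,\vartheta_s),
\end{equation}
with $\psi_s\in C_c^\infty(\Omega)$ and $P_s\in\Omega$, such that $\|w*z-\mathcal Wz\|_\infty\le\epsilon\|z\|$ for all $z\in L^2$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:gauss} at $P=0$ shows that the closed span of the translates contains $\bar K$ times every polynomial.
The Weierstrass theorem gives the first claim.
Next, each component of $x\mapsto w(x-\cdot)$ is continuous from $\bar\Omega$ to $L^2(\Omega)$.
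By a partition of unity, it is a uniform limit of finite sums $\sum_sf_s(x)\psi_s$ with $f_s$ continuous and $\psi_s\in C_c^\infty(\Omega)$.
Approximate each $f_s$ using the first claim.
\end{proof}

\section{Problem formulation}

We recall the model of \cite{source}.
Robot $i\in\{1,\dots,n\}$ has position $R_i\in\bar\Omega$ and sign angle $\theta_i$.
The robots and their navigation velocity field obey
\begin{equation}\label{eq:robots}
\dot R_i=u_i,\quad\dot\theta_i=\omega_i,\quad v_r=\sum_{i=1}^nK(\cdot-R_i,\theta_i).
\end{equation}
People follow $v_r$, interact through a potential $W$, and diffuse with coefficient $\sigma$.
With $w=\nabla W$, their density satisfies
\begin{equation}\label{eq:crowd}
\partial_t\rho=-\nabla\cdot\big((v_r+w*\rho)\rho\big)+\Delta(\sigma\rho)
\end{equation}
with zero boundary flux.
That is, $\rho$ is driven by $(v_r+w*\rho-\nabla\sigma)\rho$.

\begin{assumption}\label{as:main}
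The following hold throughout.
The diffusion $\sigma\in C^1(\bar\Omega)$ is positive and independent of time, and $W$ is Lipschitz.
Initial densities are probability densities in $L^2$.
A \emph{target} is a probability density $\rho_*\in H^1$ lying between two positive constants.
As in \cite[Theorem 4]{source}, there is no avoidance velocity, the controller has access to $\rho$, and the robots are points with no separation constraint.
\end{assumption}

For bounded measurable $v_r$, equation \eqref{eq:crowd} has a unique global solution, which is continuous in $L^2$ and remains a probability density.
Indeed, freezing a probability density in the convolution gives a linear equation with bounded drift, which preserves sign and mass.
By \eqref{eq:energy}, the solution map is a contraction in $C([0,T];L^2)$ for short times, and the $L^2$ norm cannot blow up.
The same argument applies with any bounded kernel $w(x,y,t)$ in place of $w(x-y)$.
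We write $\tilde\rho=\rho-\rho_*$.

\begin{problem}[Exact evacuation]\label{pb:main}
Given a target $\rho_*$ and a speed limit $\bar u>0$, find a time $T$ and control laws with $|u_i|,|\omega_i|\le\bar u$ such that $\rho(t)=\rho_*$ for all $t\ge T$, for every initial density and all initial robot states.
\end{problem}

\begin{definition}\label{def:sustain}
A target is \emph{$m$-sustainable}, where $m\ge0$, if it is a stationary solution of \eqref{eq:crowd} for a field $v_*=\sum_{i=1}^mK(\cdot-R_i^*,\theta_i^*)$ with $R_i^*\in\bar\Omega$.
Explicitly, with $b_*=v_*+w*\rho_*-\nabla\sigma$ and $j_*=b_*\rho_*-\sigma\nabla\rho_*$,
\begin{equation}\label{eq:stationary}
\int j_*\cdot\nabla\varphi\,dx=0,\quad\forall\varphi\in H^1.
\end{equation}
It is \emph{sustainable} if this holds for some $m$.
\end{definition}

The flux $j_*$ need not vanish, and the stationary state need not be stable.

\section{Control design}

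We first identify the targets that can be reached.
The design then has three steps: a scan that contracts small errors, an iteration that removes them, and a phase that makes an arbitrary error small.

\subsection{Feasible targets}
The design in \cite{source} tracks the field
\[
v_d=-\frac{\alpha\nabla\tilde\rho-\nabla(\sigma\rho)}{\rho}-w*\rho,
\]
where $\alpha>0$ is a gain.
Its main theorem asserts exponential decay of $\|\tilde\rho\|$ and $\|\tilde v\|$, where $\tilde v=v_r-v_d$.

\begin{theorem}\label{thm:necessary}
Consider a solution of \eqref{eq:robots}--\eqref{eq:crowd} with $\|\tilde\rho(t)\|\to0$ as $t\to\infty$.
\begin{itemize}
\item[(a)] If the inputs are bounded, then $\rho_*$ is $n$-sustainable.
\item[(b)] If $\sigma$ and $\alpha$ are constant and $\|\tilde v(t)\|\to0$, then $\sigma\nabla\rho_*=\rho_*(w*\rho_*)$. This holds even if the inputs are unbounded and the robots may leave $\bar\Omega$.
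\end{itemize}
\end{theorem}

\begin{proof}
(a) By the Arzel\`a--Ascoli theorem, there are $t_j\to\infty$ such that the paths $(R_i,e(\theta_i))(t_j+\cdot)$ converge uniformly on $[0,1]$.
Hence $v_r(t_j+\cdot)$ converges uniformly to a continuous family $v_\infty(\cdot)$ of fields generated by $n$ robots.
By \eqref{eq:energy}, $\rho(t_j+\cdot)$ is bounded in $L^2(0,1;H^1)$, so it converges weakly to $\rho_*$ in that space.
Integrate the weak equation over $[t_j,t_j+s]$ and let $j\to\infty$.
For $s\in[0,1]$ and $\varphi\in H^1$,
\[
\int_0^s\!\!\int\big(\rho_*(v_\infty(t)+w*\rho_*)-\nabla(\sigma\rho_*)\big)\cdot\nabla\varphi\,dx\,dt=0.
\]
Differentiation at $s=0$ gives \eqref{eq:stationary} with $v_*=v_\infty(0)$.

(b) Choose $t_j\to\infty$ along which every sign converges and every position converges or tends to infinity.
Then $v_r(t_j)\to v_\infty=\sum_sa_s\bar K(\cdot-P_s)$ uniformly on $\Omega$, with $a_s\in\mathbb{R}^2$ and distinct $P_s$.
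We have
\[
\rho\tilde v=\rho v_r+\alpha\nabla\tilde\rho-\sigma\nabla\rho+\rho(w*\rho),
\]
and the left side tends to zero in $L^1$.
The limit in distributions gives $v_\infty=\nabla(\sigma\log\rho_*-W*\rho_*)$.
Taking the curl, we get
\[
\sum_s\det(x-P_s,a_s)\,\bar K(x-P_s)=0\quad\text{on }\Omega.
\]
Distinct exponentials $e^{2x\cdot P_s/\eta}$ are linearly independent over the polynomials.
By \eqref{eq:gauss}, every $a_s$ is zero, so $v_\infty=0$.
\end{proof}

For $W=0$ and constant $\sigma,\alpha>0$, part (b) shows that the conclusion of \cite[Theorem 4]{source} fails for every nonuniform target.
The gap in its proof is that the inputs dissipate only $3n$ scalar projections of $\tilde v$, and these can all vanish while $\tilde v\ne0$.
We therefore give up tracking $v_d$.
This leaves a rich class of targets.

\begin{proposition}\label{prop:dense}
Every target $\rho_*\in C^1(\bar\Omega)$ is a uniform limit of sustainable targets.
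\end{proposition}

\begin{proof}
The field $v^\circ=\nabla(\sigma\rho_*)/\rho_*-w*\rho_*$ is continuous.
Take $\mathcal W$ from Lemma \ref{lem:rank} and a Gaussian sum $v_\epsilon$ with $\|v_\epsilon-v^\circ\|_\infty\le\epsilon$.
The density $\rho_*(1+g)$ is stationary for the field $v_\epsilon-\mathcal W(\rho_*g)$ exactly when
\[
\int\big(f(g)-\sigma\rho_*\nabla g\big)\cdot\nabla\varphi\,dx=0,\quad\forall\varphi\in H^1,
\]
where
\[
f(g)=\rho_*(1+g)\big(v_\epsilon-v^\circ+w*(\rho_*g)-\mathcal W(\rho_*g)\big).
\]
On the set $\{\|g\|_\infty\le1/2,\ \int\rho_*g\,dx=0\}$, the map $f$ has size and Lipschitz constant at most $C\epsilon$ in $L^\infty$.
For small $\epsilon$, (F3) and the contraction principle give a solution $g\in H^1$ in this set with $\|g\|_\infty\le C\epsilon$.
The corresponding field is a Gaussian sum.
Every planar vector is a finite sum of unit vectors, so finitely many parked robots generate this field.
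\end{proof}

\subsection{Scanning design: step I}
Fix an $m$-sustainable target and park $m$ robots so that they generate $v_*$.
The stationary equation supplies the regularity that we need.

\begin{lemma}\label{lem:multiplier}
Multiplication by $1/\rho_*$ is bounded on $H^1$, and $\int gj_*\cdot\nabla g\,dx=0$ for all $g\in H^1$.
\end{lemma}

\begin{proof}
Let $g\in C^1(\bar\Omega)$ and $\xi=g\nabla\rho_*/\rho_*$.
Taking $\varphi=g^2/\rho_*$ in \eqref{eq:stationary} gives
\[
\int(gb_*-\sigma\xi)\cdot(2\nabla g-\xi)\,dx=0.
\]
Since $b_*$ is bounded, Young's inequality gives $\|\xi\|\le C\|g\|_{H^1}$.
This bound extends to $g\in H^1$ by density.
It proves the first claim and shows that $\|gj_*\|\le C\|g\|_{H^1}$.
The second claim follows from $\varphi=g^2$ for smooth $g$, and then by continuity.
\end{proof}

Put $v=v_r-v_*$, and define the bounded operator $G:L^2_0\to L^2(\Omega)^2$ by $Gz=b_*z+\rho_*(w*z)$.
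Then
\begin{equation}\label{eq:error}
\tilde\rho\ \text{ is driven by }\ G\tilde\rho+\rho_*v+\tilde\rho\,(v+w*\tilde\rho).
\end{equation}
The linearized state $z$ is driven by $Gz+\rho_*v$.
Its adjoint is
\begin{equation}\label{eq:adjoint}
\dot\phi=-A\phi+G^*\nabla\phi,\qquad\phi(0)=\phi_0\in L^2_0.
\end{equation}
Differentiating $\langle z(t),\phi(\tau-t)\rangle$ gives
\begin{equation}\label{eq:duality}
\begin{split}
\langle z(\tau),\phi_0\rangle={}&\langle z(0),\phi(\tau)\rangle\\
&+\int_0^\tau\langle\rho_*v(t),\nabla\phi(\tau-t)\rangle\,dt.
\end{split}
\end{equation}
We have $\|G^*\nabla\phi\|\le C\|A^{1/2}\phi\|$, so this term has relative bound zero with respect to $A$.
Such a perturbation preserves the generation of an analytic semigroup \cite[Section 3.2]{pazy}.
Hence there is $\gamma\in(0,1/8]$ such that, for $0<\tau\le1$, $\phi$ is holomorphic with values in $H^1$ near the disc $|s-\tau|\le4\gamma\tau$.
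On this disc,
\begin{equation}\label{eq:analytic}
\|\nabla\phi(s)\|\le C\tau^{-1}\|\phi_0\|.
\end{equation}

The field $v$ is produced by a \emph{pair}: two robots with a common position $P$ and sign angles $\vartheta\pm(\pi/2-\delta)$.
Their joint field is
\[
\lambda K(\cdot-P,\vartheta),\qquad\lambda=2\sin\delta.
\]
We call $\lambda$ the amplitude.
If $|\lambda|\le1$, both signs turn at a rate of at most $|\dot\vartheta|+|\dot\lambda|$.
If $\lambda=0$, the pair can travel without affecting the crowd.
It is \emph{at home} when $(P,\vartheta,\delta)=(0,0,0)$.

A \emph{stage} has a small length $\tau$.
Write $E=E(\tau)$ and set
\begin{gather*}
k=\lceil\tau^{-1}\log(1/\tau)\rceil,\qquad h=\tau^8,\qquad J=\lceil26E\rceil,\\
Q=2(k+1)^2,\qquad d=\gamma\tau/(JQ).
\end{gather*}
The \emph{stations} $(P_q,\vartheta_q)$, $q=1,\dots,Q$, are the elements of $h\{0,\dots,k\}^2\times\{0,h\}$.
Let $K_q=K(\cdot-P_q,\vartheta_q)$.
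Divide $[0,\gamma\tau]$ into $J$ rounds, each made of $Q$ slots of length $d$.
The pair starts at home.
In the first half of slot $q$ of round $j$, it moves to station $q$ at a constant rate with zero amplitude.
In the second half, it stays there with amplitude $a_{qj}\chi_{qj}(t)$, where $\chi_{qj}$ is the symmetric hat function of integral one on that half.
It returns home during $[\gamma\tau,\tau]$ with zero amplitude.
Thus
\begin{equation}\label{eq:scan}
v(x,t)=\sum_{q,j}a_{qj}\chi_{qj}(t)K_q(x).
\end{equation}
For small $\tau$, we have $d\ge\tau^5$ and $3k\le\tau^{-2}$.
The stations then lie in $\Omega$, and
\begin{equation}\label{eq:speed}
|\dot P|,|\dot\vartheta|\le3kh/d\le\tau,\qquad|\lambda|,|\dot\lambda|\le16d^{-2}|a|.
\end{equation}

Write the linearized response as $z(\tau)=Sz(0)+\Gamma a$, where $a\in\mathbb{R}^{QJ}$.
By \eqref{eq:duality}, $S^*\phi_0=\phi(\tau)$ and
\begin{gather*}
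(\Gamma^*\phi_0)_{qj}=\int_0^\tau\chi_{qj}(t)f_q(t)\,dt,\\
f_q(t)=\int\rho_*K_q\cdot\nabla\phi(\tau-t)\,dx.
\end{gather*}

\begin{lemma}\label{lem:observe}
There is $\kappa\in(0,1)$ such that, for all small $\tau$ and all $\phi_0\in L^2_0$,
\begin{equation}\label{eq:observe}
\|S^*\phi_0\|\le e^{62E}|\Gamma^*\phi_0|+e^{-2\kappa E}\|\phi_0\|.
\end{equation}
\end{lemma}

\begin{proof}
By density, we may take $0\ne\phi_0\in D(A)$, so that Lemma \ref{lem:frequency} applies to \eqref{eq:adjoint}.

We first bound $\phi(\tau)$ by the numbers $f_q(0)$.
Solve $-\Delta\psi=\phi(\tau)$ by (F2) and put $g=\nabla\psi/\rho_*$.
Then
\[
\|\phi(\tau)\|^2=\int\rho_*g\cdot\nabla\phi(\tau)\,dx,
\]
and $\|g\|_{H^1}\le C\|\phi(\tau)\|$ by Lemma \ref{lem:multiplier}.
Apply Lemma \ref{lem:grid} to both Cartesian components of $g$, and then substitute $e(\pi/2)=(e(h)-e(0)\cos h)/\sin h$.
We obtain numbers $c_q$ with
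\begin{gather*}
\Big\|g-\sum_qc_qK_q\Big\|\le Ck^{-1}\|\phi(\tau)\|,\\
\sum_q|c_q|\le Ch^{-3k-1}\|\phi(\tau)\|.
\end{gather*}
Consequently,
\[
\|\phi(\tau)\|\le Ch^{-3k-1}\max_q|f_q(0)|+Ck^{-1}\|\nabla\phi(\tau)\|.
\]
If the last term is at most $\|\phi(\tau)\|/2$, we absorb it on the left.
Otherwise $\Lambda(\tau)\ge ck^2$, and Lemma \ref{lem:frequency} gives $\|\phi(\tau)\|\le Ce^{-ck^2\tau}\|\phi_0\|$.
Now $k^2\tau\ge E$ and $h^{-3k-1}=e^{(24+o(1))E}$ as $\tau\to0$.
In both cases, for small $\tau$,
\begin{equation}\label{eq:space}
\|\phi(\tau)\|\le e^{25E}\max_q|f_q(0)|+Ce^{-cE}\|\phi_0\|.
\end{equation}

We next recover $f_q(0)$ from the visits to station $q$.
By the mean value theorem, $(\Gamma^*\phi_0)_{qj}=f_q(t_j)$ for some $t_j$ in the support of $\chi_{qj}$.
With the round length $\ell=\gamma\tau/J$, we have $0<t_j\le j\ell$ and $|t_i-t_j|\ge|i-j|\ell/2$.
Let $p$ be the polynomial of degree less than $J$ that interpolates $f_q$ at these times.
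Its Lagrange weights at zero satisfy
\[
\prod_{i\ne j}\frac{t_i}{|t_i-t_j|}\le\frac{2^{J-1}J!/j}{(j-1)!\,(J-j)!}=2^{J-1}\binom Jj.
\]
Thus $|p(0)|\le4^J|\Gamma^*\phi_0|$.
Hermite's remainder formula reads
\[
f_q(0)-p(0)=\frac1{2\pi\mathrm i}\oint_{|t|=4\gamma\tau}\frac{f_q(t)}t\prod_{j=1}^J\frac{-t_j}{t-t_j}\,dt.
\]
Each factor of the product has modulus at most $1/3$.
By \eqref{eq:analytic},
\[
|f_q(0)|\le4^J|\Gamma^*\phi_0|+C3^{-J}\tau^{-1}\|\phi_0\|.
\]
Insert this into \eqref{eq:space}.
Since $26\log4<37$ and $26\log3>26$, we obtain \eqref{eq:observe} for small $\tau$, with $\kappa=\min(1,c)/3$ and $c$ as in \eqref{eq:space}.
\end{proof}

A standard penalized duality argument, as in \cite{phung}, turns this estimate into a feedback.
Let $M=e^{62E}$ and $\varepsilon=e^{-2\kappa E}$.
At the start of the stage, measure $z_0=\tilde\rho(0)$ and choose
\begin{equation}\label{eq:feedback}
a=-\big(\Gamma^*\Gamma+\varepsilon^2M^{-2}I\big)^{-1}\Gamma^*Sz_0.
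\end{equation}
This uses finitely many linear functionals of the density.

\begin{lemma}\label{lem:stage}
Let $\tau$ be small and $\|z_0\|\le e^{-130E}$.
Then the pair can carry out \eqref{eq:scan} and \eqref{eq:feedback} with $|u_i|,|\omega_i|\le\tau$, and the solution of \eqref{eq:crowd} satisfies
\[
\|\tilde\rho(\tau)\|\le e^{-\kappa E}\|z_0\|,\qquad\sup_{t\le\tau}\|\tilde\rho(t)\|\le\|z_0\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\phi_0=(M^2\Gamma\Gamma^*+\varepsilon^2I)^{-1}Sz_0$.
Then $a=-M^2\Gamma^*\phi_0$, and the linearized state starting at $z_0$ has $z(\tau)=\varepsilon^2\phi_0$.
By \eqref{eq:observe}, the number $Z=(M^2|\Gamma^*\phi_0|^2+\varepsilon^2\|\phi_0\|^2)^{1/2}$ satisfies
\[
Z^2=\langle z_0,S^*\phi_0\rangle\le\sqrt2\,Z\|z_0\|.
\]
Therefore $|a|\le\sqrt2M\|z_0\|$ and $\|z(\tau)\|\le\sqrt2\varepsilon\|z_0\|$.
By \eqref{eq:speed}, for small $\tau$,
\[
|\lambda|,\ |\dot\lambda|,\ \|v\|_\infty\le e^{63E}\|z_0\|\le\tau.
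\]
Since $\vartheta$ and $\lambda$ never vary at the same time, the input bounds follow.

We have $\|w*\tilde\rho\|_\infty\le2\|w\|_\infty$, so the field in \eqref{eq:error} has norm at most $C(\|\tilde\rho\|+\|v\|_\infty)$.
By \eqref{eq:energy} and Gr\"onwall's inequality,
\[
\sup_{t\le\tau}\|\tilde\rho(t)\|\le Ce^{63E}\|z_0\|\le Ce^{-2E}\|z_0\|^{1/2}.
\]
This proves the second estimate for small $\tau$.
The difference $\tilde\rho-z$ starts at zero and is driven by $G(\tilde\rho-z)+\tilde\rho(v+w*\tilde\rho)$.
Using $\|w*\tilde\rho\|_\infty\le C\|\tilde\rho\|$ and \eqref{eq:energy} again,
\[
\|\tilde\rho(\tau)-z(\tau)\|\le Ce^{126E}\|z_0\|^2\le Ce^{-4E}\|z_0\|.
\]
Finally, $\sqrt2e^{-2\kappa E}+Ce^{-4E}\le e^{-\kappa E}$ for small $\tau$.
\end{proof}

\subsection{Scanning design: step II}
Each stage makes the error small enough for a shorter stage to follow.
Given $T$, we run consecutive stages of lengths
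\begin{equation}\label{eq:lengths}
\tau_l=(1-r)r^lT,\qquad r=(1+\kappa/130)^{-1/3},
\end{equation}
for $l=0,1,\dots$.
These lengths sum to $T$.
Afterwards, the pair stays at home.

\begin{theorem}\label{thm:local}
Let $\rho_*$ be $m$-sustainable and $n=m+2$.
Suppose that, at time zero, $m$ robots generate $v_*$ and the other two form a pair at home.
There are $C_*,T_*>0$ such that, if $0<T\le T_*$ and
\[
\|\tilde\rho(0)\|\le\exp\big(-C_*\log^2(1/T)/T\big),
\]
then the feedback \eqref{eq:scan}, \eqref{eq:feedback}, \eqref{eq:lengths} gives $\rho(t)=\rho_*$ for all $t\ge T$.
Only the pair moves, its inputs satisfy $|u_i|,|\omega_i|\le T$, and $\sup_t\|\tilde\rho(t)\|\le\|\tilde\rho(0)\|^{1/2}$.
\end{theorem}

\begin{proof}
Choose $T_*\le1/e$ so that Lemma \ref{lem:stage} holds for all $\tau\le T_*$.
Put $E_l=E(\tau_l)$.
Since $\log(1/\tau_l)\ge1$,
\[
E_{l+1}/E_l\le r^{-1}(1+\log(1/r))^2\le r^{-3}=1+\kappa/130.
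\]
In the same way, $E_0\le(1-r)^{-3}E(T)$.
Take $C_*=130(1-r)^{-3}$, so that the initial error is at most $e^{-130E_0}$.
If stage $l$ starts with error at most $e^{-130E_l}$, then it ends with error at most $e^{-(130+\kappa)E_l}\le e^{-130E_{l+1}}$.
By induction, Lemma \ref{lem:stage} applies to every stage, which gives the stated bounds.
The errors at the ends of the stages tend to zero, so $\rho(T)=\rho_*$ by continuity in $L^2$.
The robot paths are Lipschitz and return home after each stage, so the pair is at home at time $T$.
From then on $v_r=v_*$, and $\rho=\rho_*$ by uniqueness.
\end{proof}

The theorem needs neither weak interaction nor stability of the target.
Any speed limit $\bar u$ is met by taking $T\le\bar u$.

\subsection{Scanning design: step III}
It remains to enter the neighborhood required by Theorem \ref{thm:local}.
Let $\mu>0$ be the best constant in the Poincar\'e inequality
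\[
\mu\int\rho_*g^2dx\le\int\sigma\rho_*|\nabla g|^2dx\quad\text{when }\int\rho_*g\,dx=0.
\]
Put $g=\tilde\rho/\rho_*$ and $\tilde b=v_r-v_*+w*\tilde\rho$, and consider the Lyapunov function $V=\int\rho_*g^2dx$.
The flux of $\rho$ is $(1+g)j_*-\sigma\rho_*\nabla g+\rho\tilde b$.
By Lemma \ref{lem:multiplier}, $g$ is an admissible test function and $\dot V=2\langle\partial_t\rho,g\rangle$.
By that lemma and \eqref{eq:stationary}, the terms with $j_*$ vanish.
Hence
\[
\tfrac12\dot V=-\int\sigma\rho_*|\nabla g|^2dx+\int\rho_*(1+g)\,\tilde b\cdot\nabla g\,dx.
\]
Since $\int\rho_*(1+g)^2dx=1+V$, Young's inequality gives
\begin{equation}\label{eq:lyapunov}
\dot V\le-\mu V+\sigma_0^{-1}\|\tilde b\|_\infty^2(1+V).
\end{equation}
Also $\|\tilde\rho\|_{L^1}^2\le\min(4,V)$, so
\begin{equation}\label{eq:interaction}
\|w*\tilde\rho\|_\infty^2(1+V)\le5\|w\|_\infty^2V.
\end{equation}
For strong interactions we cancel the convolution term, as $v_d$ does in \cite{source}, but only approximately and for a finite time.

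\begin{theorem}\label{thm:global}
Let $\rho_*$ be $m$-sustainable and $\bar u>0$.
\begin{itemize}
\item[(a)] If $5\|\nabla W\|_\infty^2<\sigma_0\mu$, in particular if $W=0$, then $m+2$ robots solve Problem \ref{pb:main}.
\item[(b)] For any Lipschitz $W$, there is $n_0$ such that every team of $n\ge n_0$ robots solves Problem \ref{pb:main}.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases the robots first deploy to a fixed configuration.
In it, $m$ robots generate $v_*$, one pair is at home, and any other robots have zero total field.
By convexity, deployment takes time at most $(\operatorname{diam}\Omega+\pi)/\bar u$.
The robots then wait for one unit of time.
During the wait, \eqref{eq:energy} and (F1) show that $Y=\|\rho\|^2$ satisfies $\dot Y\le CY-cY^2$, that is, $\frac{d}{dt}Y^{-1}\ge c-CY^{-1}$.
At its end, therefore, $V\le M_0$, where $M_0$ is independent of $n$ and of all initial data.
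We restart the clock there.
It suffices to reach the error threshold of Theorem \ref{thm:local}, for the horizon $\min(T_*,\bar u)$, at a fixed time and with the robots in the same configuration.

(a) Keep the robots parked.
Then $\tilde b=w*\tilde\rho$, and \eqref{eq:lyapunov}--\eqref{eq:interaction} give
\[
\dot V\le-(\mu-5\|w\|_\infty^2/\sigma_0)V.
\]
A wait of fixed length reaches the threshold.

(b) Put $\beta_1=10\|w\|_\infty^2/\sigma_0$, $\beta_2=2\|\rho_*\|_\infty/\sigma_0$, and $M_1=2M_0e^{\beta_1}$.
Choose $\epsilon>0$ with $\beta_2\epsilon^2(1+M_1)\le\mu/2$, and take $\mathcal W$ from Lemma \ref{lem:rank}.
For $T_1\ge2$, let $\chi(t)=\min(t,1,T_1-t)$ and apply
\begin{equation}\label{eq:cancel}
v_r=v_*-\chi(t)\mathcal W\tilde\rho,\qquad0\le t\le T_1.
\end{equation}
The closed loop is well posed because $\mathcal W$ has a bounded kernel.
Now $\tilde b=(1-\chi)w*\tilde\rho+\chi(w*\tilde\rho-\mathcal W\tilde\rho)$, so \eqref{eq:lyapunov}--\eqref{eq:interaction} give
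\[
\dot V\le\big(-\mu+\beta_1(1-\chi)+\beta_2\epsilon^2(1+V)\big)V.
\]
Since $\int_0^{T_1}(1-\chi)dt=1$, we have $V(t)\le M_0e^{\beta_1-\mu t/2}\le M_1/2$ as long as $V\le M_1$.
By continuity, this bound holds on all of $[0,T_1]$.
A fixed large $T_1$ reaches the threshold.

We now realize \eqref{eq:cancel} with slow robots.
The coefficients $\lambda_s=-\chi\langle\tilde\rho,\psi_s\rangle$ satisfy $|\lambda_s|\le2\|\psi_s\|_\infty$, so $v_r$ is bounded uniformly in the initial data.
Moreover,
\[
\frac d{dt}\langle\tilde\rho,\psi_s\rangle=\int\rho\big(\sigma\Delta\psi_s+(v_r+w*\rho)\cdot\nabla\psi_s\big)dx.
\]
As $\rho$ has mass one, $|\lambda_s|$ and $|\dot\lambda_s|$ are at most a constant $B$ independent of $n$ and the initial data.
Choose an integer $\nu\ge B/\min(1,\bar u)$.
At each $(P_s,\vartheta_s)$ in \eqref{eq:rank}, deploy $\nu$ pairs and give each the amplitude $\lambda_s/\nu$.
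They generate \eqref{eq:cancel}, respect the speed limit, and have zero amplitude at times $0$ and $T_1$.
Set $n_0=m+4+2\nu L$.
If $n\ge n_0$, at least two robots are left over.
Park them at one point with equally spaced sign angles, so that their fields cancel.
\end{proof}

Theorems \ref{thm:necessary}(a) and \ref{thm:global} together give the following characterization.

\begin{corollary}\label{cor:main}
Under Assumption \ref{as:main}, the following are equivalent for a target $\rho_*$.
\begin{itemize}
\item[(i)] Some finite team with bounded inputs drives some initial density to $\rho_*$ asymptotically in $L^2$.
\item[(ii)] The target is sustainable.
\item[(iii)] For every $\bar u>0$, some finite team solves Problem \ref{pb:main}.
\end{itemize}
If $m$ is the least number of robots that sustains $\rho_*$ and $5\|\nabla W\|_\infty^2<\sigma_0\mu$, then the least team size in (iii) lies between $m$ and $m+2$, for every $\bar u$.
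\end{corollary}

\subsection{Discussion}
For constant $\sigma$ and $\alpha$, our results cover every target for which the conclusion of \cite[Theorem 4]{source} can hold.
By Theorem \ref{thm:necessary}(b), such a target is $0$-sustainable and has $v_d=0$ at $\rho=\rho_*$.
With the teams of Theorem \ref{thm:global}, both $\tilde\rho$ and $\tilde v$ then vanish after a finite time.

Some natural targets are excluded by Corollary \ref{cor:main}.
Let $W=0$, let $\sigma$ be constant, and let $\rho_*$ be a Gaussian restricted to $\Omega$, which is the type of target simulated in \cite{source}.
Stationarity would give
\[
\nabla\cdot v_*+v_*\cdot\nabla\log\rho_*=\sigma\Delta\rho_*/\rho_*
\]
on $\Omega$, and hence on $\mathbb{R}^2$ by analyticity.
The left side decays at infinity and the right side grows quadratically, which is impossible.
By Proposition \ref{prop:dense} and Theorem \ref{thm:global}, a large enough team can still bring the density to a stationary state within any prescribed uniform distance of this target.

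The results concern the ideal mean-field system.
The sampling times accumulate at $T$ and the gain bounds grow along the stages, so we claim no exactness under measurement noise, avoidance disturbances, or finite populations.
The number $n_0$ is not estimated.
In hardware, a pair would be one platform with two signs.

\section{An example: a circular room}

In this section, we show that two features of the design cannot be improved in general.
Let $\Omega$ be the unit disc, $W=0$, $\sigma$ constant, and $\rho_*=1/\pi$.
This target is $0$-sustainable, so two robots solve Problem \ref{pb:main}.
It is not $1$-sustainable, since $\varphi=x\cdot e(\theta_1^*)$ in \eqref{eq:stationary} would give $\int\bar K(x-R_1^*)\,dx=0$.
By Theorem \ref{thm:necessary}(a), one robot with bounded inputs cannot even produce asymptotic convergence.
Thus $m+2$ cannot always be replaced by $m+1$.

The error threshold of Theorem \ref{thm:local} is also of the right order here, however many robots start at the center.

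\begin{theorem}\label{thm:lower}
In this example, fix $n$ and $\bar u$.
There is $c_*>0$ such that, for every small $T$, some initial density with
\[
\|\tilde\rho(0)\|=\exp\big(-c_*\log^2(1/T)/T\big)
\]
has the following property.
No motion with $R_i(0)=0$, $|u_i|\le\bar u$, and arbitrary measurable sign angles gives $\rho(T)=\rho_*$.
\end{theorem}

\begin{proof}
Fix such a motion.
Equation \eqref{eq:crowd} is now linear; let $U$ be its solution operator from time $0$ to time $T$ on complex $L^2$.
All constants below are independent of the motion and of $T$.

Let $O_\zeta$ be the rotation through $\zeta$, and put $\mathcal R_\zeta f=f\circ O_\zeta$.
Then $U_\zeta=\mathcal R_\zeta U\mathcal R_{-\zeta}$ is the solution operator for the drift
\[
v_\zeta=c_K\sum_ie^{(2(O_\zeta x)\cdot R_i-|x|^2-|R_i|^2)/\eta}\,O_{-\zeta}e(\theta_i).
\]
This drift is an entire, $2\pi$-periodic function of $\zeta$ with values in $L^\infty$.
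The linear parabolic problem is uniquely solvable for every bounded complex drift and depends affinely on it.
Hence $U_\zeta$ is entire and periodic too.

Put $y=\frac12\log(1/T)$.
For $|\operatorname{Im}\zeta|\le y$, we have $|O_\zeta|\le T^{-1/2}$.
Since $|R_i|\le\bar uT$, it follows that $\|v_\zeta\|_\infty\le CT^{-1/2}$, and \eqref{eq:energy} gives $\|U_\zeta\|\le C$.
Shifting the contour shows that the Fourier coefficients
\[
U^{(j)}=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ij\zeta}U_\zeta\,d\zeta
\]
satisfy $\|U^{(j)}\|\le Ce^{-|j|y}$.
If $f$ has angular frequency $l$, then $U^{(j)}f$ is the component of $Uf$ with angular frequency $l+j$.

For an integer $k\ge1$, let $z_0$ be $\operatorname{Re}(x_1+\mathrm ix_2)^{2k}$ normalized in $L^2$.
It has mean zero, $\|z_0\|_\infty\le C\sqrt k$, and $\|\nabla z_0\|\le Ck$.
Let $\Pi$ be the projection onto the angular frequencies $|l|\le k$.
Summing the coefficient bounds gives
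\[
\|\Pi Uz_0\|+\|(I-\Pi)U\rho_*\|\le Ce^{-ky}.
\]
Suppose that $U(\rho_*+\epsilon z_0)=\rho_*$ with $0<\epsilon\le1$.
Then $\epsilon(I-\Pi)Uz_0=-(I-\Pi)U\rho_*$, so
\begin{equation}\label{eq:upper}
\epsilon\|Uz_0\|\le Ce^{-ky}.
\end{equation}

For a lower bound, let $z$ be the solution starting at $z_0$ and put $\phi=A^{-1/2}z$.
By \eqref{eq:weak}, Lemma \ref{lem:frequency} applies with $\beta=nc_K/\sqrt\sigma$.
From $1\le\|A^{1/2}z_0\|\,\|A^{-1/2}z_0\|$, we get $\|\phi(0)\|\ge c/k$ and $\Lambda(0)\le Ck^2$.
Hence, for a constant $C_1>0$,
\[
\|Uz_0\|\ge c\|\phi(T)\|\ge ck^{-1}e^{-C_1k^2T}.
\]
Choose $k=\lfloor y/(2C_1T)\rfloor$.
Together with \eqref{eq:upper}, this gives
\[
\epsilon\le Cke^{-ky/2}=\exp\Big(-\frac{1+o(1)}{16C_1}E(T)\Big).
\]
For small $T$, this fails for $\epsilon=\exp(-E(T)/(20C_1))$.
For that value, $\rho_*+\epsilon z_0$ is a positive probability density that does not depend on the motion.
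This proves the theorem with $c_*=1/(20C_1)$.
\end{proof}

\section{Conclusion}
For the diffusive mean-field model with Gaussian signs, under Assumption \ref{as:main}, we determined the targets to which finite teams with bounded inputs can drive a crowd.
They are the sustainable ones, and each can be reached exactly, in a uniform time, under any positive speed limit.
Two robots beyond those that sustain the target suffice locally, and also globally for weak interactions.
It remains open to find the exact least team size for a general target, and to quantify the error that remains when the density is estimated from finitely many people.

\begin{thebibliography}{99}

\bibitem{source}
T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, ``Multi-robot-assisted human crowd evacuation using navigation velocity fields,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022, arXiv:2209.09795.

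\bibitem{sequel}
T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, ``Multi-robot-guided crowd evacuation: Two-scale modeling and control,'' arXiv:2302.14752, 2023.

\bibitem{maffettone}
G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, ``Leader-follower density control of spatial dynamics in large-scale multi-agent systems,'' \emph{IEEE Trans. Automat. Control}, 2025.

\bibitem{breiten}
T. Breiten, K. Kunisch, and L. Pfeiffer, ``Control strategies for the Fokker--Planck equation,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 24, 2018.

\bibitem{kalise}
D. Kalise, L. M. Moschen, and G. A. Pavliotis, ``Linearization-based feedback stabilization of McKean--Vlasov PDEs,'' arXiv:2507.12411, 2025.

\bibitem{duprez}
M. Duprez and P. Lissy, ``Bilinear local controllability to the trajectories of the Fokker--Planck equation with a localized control,'' arXiv:1909.02831, 2019.

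\bibitem{barbu}
V. Barbu, ``Exact controllability of Fokker--Planck equations and McKean--Vlasov SDEs,'' \emph{SIAM J. Control Optim.}, vol. 61, 2023.

\bibitem{alabau}
F. Alabau-Boussouira, P. Cannarsa, and C. Urbani, ``Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control,'' \emph{Nonlinear Differential Equations Appl.}, vol. 29, 2022.

\bibitem{goncharova}
E. Goncharova, N. Pogodaev, and M. Staritsyn, ``Local projected controllability of nonlocal continuity equations,'' arXiv:2610.22550, 2026.

\bibitem{khapalov}
A. Khapalov, ``Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation,'' \emph{SIAM J. Control Optim.}, vol. 40, 2001.

\bibitem{castro}
C. Castro and E. Zuazua, ``Unique continuation and control for the heat equation from an oscillating lower dimensional manifold,'' \emph{SIAM J. Control Optim.}, pp. 1400--1434, 2005.

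\bibitem{azmi}
B. Azmi, K. Kunisch, and S. S. Rodrigues, ``Stabilization of nonautonomous parabolic equations by a single moving actuator,'' arXiv:2011.13546, 2020.

\bibitem{lebeau}
G. Lebeau and L. Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol. 20, 1995.

\bibitem{marbach}
F. Marbach, ``Time-iteration methods for controllability,'' arXiv:2602.19272, 2026.

\bibitem{coron}
J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.

\bibitem{grisvard}
P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{nittka}
R. Nittka, ``Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains,'' \emph{J. Differential Equations}, vol. 251, 2011.

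\bibitem{bardos}
C. Bardos and L. Tartar, ``Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines,'' \emph{Arch. Ration. Mech. Anal.}, vol. 50, 1973.

\bibitem{pazy}
A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem{phung}
K. D. Phung, G. Wang, and Y. Xu, ``Impulse output rapid stabilization for heat equations,'' \emph{J. Differential Equations}, vol. 263, 2017.

\end{thebibliography}

\end{document}
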